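# Matching the best k solutions in unconstrained min–max–min robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In min–max–min robust optimization one prepares $k$ solutions and uses the best of them once the costs are known. For convex uncertainty in $n$ binary variables, Buchheim and Kurtz showed that this is NP-hard for every fixed $k$, even without constraints, but tractable for $k=n+1$. We ask how many solutions an efficient algorithm needs in order to be at least as good as the best $k$. For the unconstrained problem with an uncertainty ellipsoid of condition number $\chi$, we show that $O(k^2+\log(n\chi))$ solutions suffice. If $k^*$ solutions attain the fully adaptive optimum, we attain it with $O((k^*)^2)$ solutions, for any ellipsoid. Assuming that Learning with Errors is hard for all subexponential moduli, neither $k^2$ nor $\log(n\chi)$ can be replaced by a smaller power, and for polytopes even $n^{1-\varepsilon}$ solutions do not suffice to match a single one. Nevertheless, matching the best $k$ with $O(k\log n+\log\chi)$ solutions is not NP-hard for ellipsoids unless NP = coNP. For feasible sets given by an optimization oracle, we prove an unconditional lower bound.

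**Keywords** Robust optimization · $k$-Adaptability · Carathéodory's theorem · Lattice reduction

**Mathematics Subject Classification** 90C27 · 90C60 · 11H06

## 1 Introduction

A single robust solution can be very conservative. The $k$-adaptability approach of Bertsimas and Caramanis [2], developed for binary problems by Hanasusanto et al. [8], prepares several solutions and postpones the choice among them. Buchheim and Kurtz [3] applied it to combinatorial problems with feasible set $X\subseteq\{0,1\}^n$ and convex uncertainty set $U\subseteq\mathbb R^{n+1}$. This gives the problem

$$\mathrm{opt}_k:=\min_{S\subseteq X,\ 1\le|S|\le k}\mathrm{val}(S),\qquad \mathrm{val}(S):=\max_{(c,c_0)\in U}\ \min_{x\in S}\ c^\top x+c_0. \tag{M$^3$}$$

They proved that $k=n+1$ solutions are as good as all of $X$, and that this case reduces to linear optimization over $X$ and $U$. For every fixed $k$, they proved NP-hardness already for $X=\{0,1\}^n$ and polyhedral $U$.

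These two results suggest a question. Although the best $k$ solutions are hard to find, it is easy to find $n+1$ solutions that are at least as good. *How many solutions does a polynomial-time algorithm really need to reach the value $\mathrm{opt}_k$?* We say that $S$ *matches* the best $k$ solutions if $\mathrm{val}(S)\le\mathrm{opt}_k$. An important special case is

$$k^*:=\min\{k\mid \mathrm{opt}_k=\mathrm{opt}_{n+1}\},$$

where the task is to find a fully optimal set of nearly minimum size. In the experiments of [3], optimal sets were often much smaller than $n+1$.

To our knowledge, this question has not been studied for convex uncertainty. The known bounds on $k^*$ depend on the dimension of $X$ or $U$ [3, 8, 11], and give $n+1$ for the instances considered here. Kurtz [10] bounds the loss in objective value when fewer solutions are used. For finite uncertainty sets, he shows that the number of solutions needed for optimality is NP-hard to compute, and approximates it greedily [11]. For $X=\{0,1\}^n$, computing $k^*$ is closely related to representing given numbers as subset sums of few generators. Collins et al. [5] proved the integer version of that problem NP-hard. The standard upper bound for such problems uses binary expansions and grows with the number of digits; see also [4].

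Our main result is that, for $X=\{0,1\}^n$ and an ellipsoid $U$ of condition number $\chi$, the best $k$ solutions can be matched in polynomial time by

$$O(k^2+\log(n\chi))$$

solutions. The logarithmic term disappears for $k\ge k^*$, which gives an $O(\sqrt n)$-approximation of $k^*$. The analysis shows that $k^*$ is governed, up to a factor $O(\log n)$, by the dimension and determinant of a lattice.

Our second result is that these exponents are optimal, provided that Learning with Errors is hard for all subexponential moduli. The exponent $2$ is optimal even for Euclidean balls. For polytopes, the same assumption rules out matching one solution by $n^{1-\varepsilon}$ solutions. The lower bound for balls cannot come from an NP-hardness proof unless NP = coNP. Finally, we show without any assumption that the positive result fails for feasible sets given only by an oracle.

Several ideas come from earlier work. Nguyen and Stern [18] used lattices of integer relations to recover hidden binary vectors in random instances. We treat the worst case, where a relation may be accidental and the hidden vectors are never recovered. Separating a vector into integer vectors at different scales goes back to Frank and Tardos [6]. Certifying the absence of short vectors through the dual lattice is due to Lagarias et al. [12].

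## 2 Preliminaries

Throughout, $n\ge2$, logarithms are binary, and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, $X=\{0,1\}^n$. Let $X(k)$ be the set of convex combinations of $k$ elements of $X$, and put $f(x):=\max_{(c,c_0)\in U}c^\top x+c_0$. The minimax theorem gives the following reformulation.

**Lemma 1** [3, 8] *For compact convex $U$ we have $\mathrm{val}(S)=\min_{x\in\mathrm{conv}(S)}f(x)$, and hence $\mathrm{opt}_k=\min_{x\in X(k)}f(x)$.*

An ellipsoid is given by a rational center $\bar c$ and a rational positive definite matrix $\Sigma$ of order $n+1$, so that

$$f(x)=\bar c^\top(x,1)+\|(x,1)\|_\Sigma,\qquad \|z\|_\Sigma:=\sqrt{z^\top\Sigma z}.$$

Its condition number is the ratio $\chi:=\lambda_{\max}/\lambda_{\min}$ of the extreme eigenvalues of $\Sigma$.

*Example 1* Let $X$ be arbitrary and let $y\in\mathrm{conv}(X)$ be rational. Let $U_y$ be the ball with center $-(y,1)$ and $\Sigma=(\|y\|^2+1)I$. By the Cauchy–Schwarz inequality, $f\ge0$, with equality only at $y$. Thus $S$ is fully optimal if and only if $y\in\mathrm{conv}(S)$, and $k^*$ is the least $k$ with $y\in X(k)$.

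Now let $X$ be the cube. Take $k$ positive weights with sum one and distinct subset sums, and let $y$ list their $n=2^k-2$ nontrivial subset sums. Then $k^*\le k$. However, the level sets of $y$ form an optimal set of $n+1$ affinely independent solutions, none of which can be dropped. So a set obtained from Carathéodory's theorem can be exponentially larger than necessary.

**Lemma 2** *Let $U$ be an ellipsoid. Then $f$ has a unique minimizer $x^*$ on $[0,1]^n$, and the following hold.*

*(a) There are $\mu,L>0$ with $L/\mu=((n+1)\chi)^{3/2}$ such that $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ on the cube, and $f(x)-f(x^*)\le\frac L2\|x-x^*\|^2$ on the smallest face containing $x^*$.*

*(b) In polynomial time we can compute rational $p,p',\Delta$ with $x^*=p+\sqrt\Delta\,p'$.*

*(c) In polynomial time we can compute a rational $\tilde x$ and a polynomially bounded integer $N\ge2$ with the following property for all $S\subseteq X$. We have $\tilde x\in\mathrm{conv}(S)$ if and only if $x^*\in\mathrm{conv}(S)$, and otherwise $x^*$ has distance at least $2^{-N}$ from $\mathrm{conv}(S)$ in the maximum norm.*

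*Proof* Differentiating twice gives

$$h^\top\nabla^2f(x)h=\frac{\min_{\tau\in\mathbb R}\|(h,0)-\tau(x,1)\|_\Sigma^2}{\|(x,1)\|_\Sigma}.$$

On the cube, the numerator lies between $\lambda_{\min}\|h\|^2/(n+1)$ and $\lambda_{\max}\|h\|^2$. The denominator lies between $\sqrt{\lambda_{\min}}$ and $\sqrt{(n+1)\lambda_{\max}}$. Together with first-order optimality, this proves uniqueness and (a).

Let $J=\{j\mid 0<x^*_j<1\}$. Let $z^0$ minimize $\|z\|_\Sigma$ among the vectors agreeing with $(x^*,1)$ outside $J$. Write $(x^*,1)=z^0+w$ with $w\in\mathbb R^J$, and put $s=\|(x^*,1)\|_\Sigma$. Stationarity gives

$$w=-s\,\Sigma_{JJ}^{-1}\bar c_J,\qquad s^2=\|z^0\|_\Sigma^2+s^2\,\bar c_J^\top\Sigma_{JJ}^{-1}\bar c_J .$$

Hence $x^*$ has the form in (b), with $\Delta=s^2$ and data of polynomial size. A nonzero number $a+b\sqrt\Delta$ with rational $a,b$ of polynomial size has absolute value at least $2^{-\mathrm{poly}}$; for irrational $\sqrt\Delta$, multiply by the conjugate. By (a), the face of $x^*$ can therefore be read off from an approximate minimizer found by the ellipsoid method. This proves (b).

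Each $\mathrm{conv}(S)$ is described by inequalities of size polynomial in $n$ [7, Lemma 6.2.4]. Their slacks at $x^*$ have the form $a+b\sqrt\Delta$, which gives $N$. If $\sqrt\Delta$ is rational, take $\tilde x=x^*$. Otherwise a slack vanishes only if $a=b=0$, so replacing $\sqrt\Delta$ by an approximation with polynomially many digits preserves the signs of all slacks. □

We also need some facts about lattices. For a rational subspace $W\subseteq\mathbb R^n$, let $\Lambda(W)=W\cap\mathbb Z^n$ and let $\det W$ be the determinant of this lattice. Its dual is

$$\Lambda(W)^*=\{w\in W\mid w^\top z\in\mathbb Z\text{ for all }z\in\Lambda(W)\}.$$

The number $\det W$ is at least one, and at most the product of the norms of any nonzero integer vectors spanning $W$.

**Lemma 3** *Let $V,W$ be rational subspaces.*

*(a) $\det(V\cap W)\det(V+W)\le\det V\det W$.*

*(b) If $V\subseteq W$, then $\Lambda(W)^*\cap V^\perp$ has rank $\dim W-\dim V$ and determinant $\det V/\det W$. In particular, $\det(W\cap w^\perp)\le\|w\|\det W$ for every nonzero $w\in\Lambda(W)^*$.*

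Part (a) is proved in [21, Chap. I]. Part (b) holds because the lattice in question is dual to the projection of $\Lambda(W)$ onto $V^\perp$.

**Theorem 1** *Let $\Lambda$ be a rational lattice of rank $a\ge1$ whose shortest nonzero vector has length $\ell$.*

*(a) (Minkowski) $\ell\le\sqrt a\,(\det\Lambda)^{1/a}$.*

*(b) A nonzero vector of length at most $2^{a/2}\ell$ can be found in polynomial time [13]. One of length $\ell$ can be found in time $2^{O(a)}$ times a polynomial [16].*

*(c) The dual lattice contains $a$ linearly independent vectors of length at most $a/\ell$ [1].*

## 3 Sparse decompositions in the cube

The reflections $x_j\mapsto1-x_j$ preserve $X(k)$, faces and distances, so it suffices to consider points $y\in[0,\frac12]^n$. A *decomposition* of $y$ is a representation as a nonnegative combination of binary vectors with total weight at most $\frac34$. Its *size* is the number of vectors used. Adding the zero vector turns it into a convex combination.

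We call a nondeterministic algorithm *total* if every input has an accepting run and every accepting run has a correct output.

**Theorem 2** *Given a rational $y\in[0,\frac12]^n$ and $k\in\mathbb N$, we can compute a decomposition of $y$. If $y$ lies in the linear span of $k$ binary vectors, its size is at most*

*(a) $63k^2$, using polynomial time;*

*(b) $15k\log(6n)$, using time $2^{O(k)}$ times a polynomial;*

*(c) $18k\log(6n)$, using a total nondeterministic polynomial-time algorithm.*

The proof rests on two lemmas. The first turns a subspace containing $y$ into a decomposition, and the second finds a suitable subspace.

### 3.1 From a subspace to a decomposition

The main difficulty is nonnegativity. The entries of $y$ may have very different magnitudes, and the small ones may arise by cancellation.

**Lemma 4** *Let $y\in(0,\frac12]^n$ be rational, and let $W\ni y$ be a given rational subspace of dimension $r$. In polynomial time we can compute a decomposition of $y$ of size at most $3\log\det W+5r\log(6n)$.*

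*Proof* Assume $y_1\ge\dots\ge y_n$. Using the Hermite normal form, compute a basis $z_1,\dots,z_r$ of $\Lambda(W)$ whose last nonzero entries are in positions $j_1<\dots<j_r$. Let $z_i^*$ be the Gram–Schmidt vectors and let $\rho_i=\|z_i^*\|$. Then $z_i^*$ is supported on $\{1,\dots,j_i\}$, and its entry in position $j_i$ is a nonzero integer. Hence $\rho_i\ge1$, and $\prod_i\rho_i=\det W$.

Write $y=\sum_i\nu_iz_i^*$ and define

$$\eta_i=y_{j_i},\qquad P_i=\sum_{l\ge i}|\nu_l|\rho_l,\qquad Q_i=\max\{\eta_i,P_{i+1}\},$$

with $P_{r+1}=0$. Coordinate $j_i$ shows that $\eta_i\le P_i$ and $|\nu_i|\le\eta_i+P_{i+1}$. Therefore

$$\eta_i\le P_i\le3\rho_iQ_i. \tag{1}$$

*Step 1: a signed representation.* We construct indexed families $B_1,\dots,B_r$ of binary vectors with three properties:

- the vectors in $B_i$ are supported on $\{1,\dots,j_i\}$;
- $|B_i|\le2\log(4n\rho_i)$;
- $z_i^*$ is a combination of $B_1,\dots,B_i$ with coefficients of absolute value at most $2n\rho_i$.

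By induction, $z_i-z_i^*=\sum_v\beta_vv$ for at most $n$ vectors $v$ from the earlier families. The vector

$$\hat z=z_i-\sum_v\lfloor\beta_v\rfloor v=z_i^*+\sum_v(\beta_v-\lfloor\beta_v\rfloor)v$$

is integral and supported on $\{1,\dots,j_i\}$, and $\|\hat z\|_\infty\le\rho_i+n\le2n\rho_i$. Let $B_i$ consist of the vectors of binary digits of its positive and negative parts. The three properties follow.

The families have $T\le2\log\det W+2r\log(4n)$ members in total. If $T\ge n$, the decomposition of $y$ into its at most $n$ level sets proves the lemma. So assume $T<n$. Substituting into $y=\sum_i\nu_iz_i^*$ gives

$$y=\sum_{i}\sum_{v\in B_i}\omega_vv,\qquad|\omega_v|\le2nP_i\quad(v\in B_i).$$

*Step 2: nonnegative weights.* Let $\theta_i$ be the largest power of two not exceeding $\eta_i/(2T)$. For $v\in B_i$, write $\omega_v=m_v\theta_i+\omega_v'$ with $m_v\in\mathbb Z$ and $0<\omega'_v\le\theta_i$. Then $\sum_v\omega_v'\le\frac14$, and $|m_v\theta_i|\le3nP_i$ by (1). Put

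$$u=y-\sum_v\omega_v'v=\sum_i\sum_{v\in B_i}m_v\theta_iv .$$

If $v\in B_i$ and $v_j=1$, then $y_j\ge\eta_i\ge2T\omega'_v$. Hence $u\ge0$. Every coordinate is covered by some $v$, so $u_j<y_j\le\frac12$.

All entries of $u$ are multiples of $\theta_r$. Thus $u$ has a finite binary expansion $u=\sum_{s\le-2}2^sw_s$ with $w_s\in\{0,1\}^n$, and

$$y=\sum_v\omega_v'v+\sum_s2^sw_s$$

is a decomposition, computable in polynomial time. We merge equal vectors $w_s$ and count those that remain.

*Step 3: counting.* Call $s$ *active* if $\theta_i\le2^s\le3nTP_i$ for some $i$. If $s$ is not active, let

$$I=\{i\mid\theta_i\le2^s\},\qquad e=\sum_{i\in I}\sum_{v\in B_i}m_v\theta_iv.$$

Then $\|e\|_\infty<2^s$ and $u-e\in2^{s+1}\mathbb Z^n$. So $(w_s)_j=1$ exactly when $e_j<0$, and $w_s$ depends only on $I$. As the $\theta_i$ are nonincreasing, there are at most $r+1$ such sets $I$.

If $s$ is active, take the largest $i$ with $\eta_i/(4T)\le2^s\le3nTP_i$. Then $2^s\ge P_{i+1}/(4T)$, since otherwise $i+1$ would qualify as well. By (1),

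$$Q_i/(4T)\le2^s\le9nT\rho_iQ_i .$$

This interval contains at most $\log(72n^3\rho_i)$ powers of two. The total size is therefore at most

$$T+(r+1)+\log\det W+r\log(72n^3)\le3\log\det W+5r\log(6n).\qquad\square$$

Conversely, the span of $k$ binary vectors has determinant at most $n^{k/2}$. For the ball $U_y$, the quantity

$$\min_{W\ni y}\big(\log\det W+\dim W\cdot\log(6n)\big)$$

therefore lies between $\Omega(k^*)$ and $O(k^*\log n)$.

### 3.2 Finding the subspace

We cut down the ambient space by short integer relations satisfied by $y$. Introducing the coordinates one at a time keeps the rank of all lattices at $O(k)$. For a rational subspace $W\subseteq\mathbb R^j$ containing $(y_1,\dots,y_j)$, define the relation lattice

$$R(W)=\{w\in\Lambda(W)^*\mid w^\top(y_1,\dots,y_j)=0\}.$$

For positive rational $y$, it has rank $\dim W-1$. Given $\gamma\ge1$, a *$\gamma$-test* for a lattice either returns a nonzero lattice vector of length at most $\gamma n^2$, or correctly asserts that there is none of length at most $n^2$.

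**Algorithm 1** Subspace of small dimension and determinant

```
Input: positive rational vector y, integer k, a γ-test
Output: rational subspace containing y
1: W := the zero-dimensional space
2: for j = 1, ..., n do
3:     W := W × ℝ
4:     while the γ-test for R(W) returns a vector w do
5:         W := W ∩ w^⊥
6:     if dim W > 3k/2 then return ℝ^n
7: return W
```

**Lemma 5** *Algorithm 1 performs at most $2n$ tests, all in rank at most $3k/2$. Its remaining work is polynomial in the input size and $\log\gamma$. If $y$ lies in the span of $k$ binary vectors, the output satisfies*

$$\dim W\le3k/2,\qquad\det W\le n^{k/2}(\gamma n^2)^k .$$

*Proof* Step 5 lowers the dimension, so it is executed at most $n$ times. By Lemma 3(b), each execution multiplies $\det W$ by at most $\gamma n^2$. A reduced basis of $\Lambda(W)$ thus has polynomial size throughout. The rank bound follows from Step 6.

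Let $V\ni y$ be the span of $k$ binary vectors, and let $V_j$ be its projection onto the first $j$ coordinates. Then $\det V_j\le n^{k/2}$. Consider $W$ at Step 6 of round $j$, and let $a=\dim W-\dim(V_j\cap W)$. The lattice $\Lambda(W)^*\cap(V_j\cap W)^\perp$ has rank $a\le n$ and is contained in $R(W)$. Its nonzero vectors are therefore longer than $n^2$. Theorem 1(a) and Lemma 3 give

$$n^a\le\frac{\det(V_j\cap W)}{\det W}\le\frac{\det V_j}{\det(V_j+W)}\le n^{k/2}. \tag{2}$$

Hence $a\le k/2$ and $\dim W\le3k/2$, so the algorithm does not stop in Step 6.

To bound the determinant, we follow the subspace $V'=V\cap(W\times\mathbb R^{n-j})$. Initially $V'=V$, and passing to the next round does not change it. In Step 5, the vector $w$, extended by zeros, has integer inner products with $\Lambda(V')$. So its orthogonal projection onto $V'$ belongs to $\Lambda(V')^*$.

If this projection is zero, $V'$ is unchanged. Otherwise $\dim V'$ drops by one, and $\det V'$ grows by a factor of at most $\gamma n^2$. The second case occurs at most $k$ times. At the end, therefore, $\det(V\cap W)\le n^{k/2}(\gamma n^2)^k$. The first inequality in (2) gives $\det W\le\det(V\cap W)$. □

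*Proof (of Theorem 2)* We may assume $k\le n$. Delete zero entries and repeated entries of $y$; they can be restored in any decomposition. If at most one entry remains, we are done. Otherwise let $n$ denote the new dimension, and apply Algorithm 1 followed by Lemma 4. This always gives a decomposition. If $y$ lies in the span of $k$ binary vectors, then $n\le2^k$, and the size is at most

$$3k\log\gamma+15k\log(6n).$$

By Theorem 1(b), there is a polynomial-time test with $\gamma=2^k$. As $\log(6n)\le4k$, this proves (a). Exact shortest vectors give $\gamma=1$ and prove (b).

For (c), take $\gamma=n$. In a lattice of rank $a$, guess either a nonzero vector of length at most $n^3$, or $a$ independent dual vectors of length less than $n^{-2}$. By Theorem 1(c), one of the two exists, and either can be checked in polynomial time. In the second case, every nonzero lattice vector has a nonzero integer inner product with one of the dual vectors, so it is longer than $n^2$. □

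## 4 Algorithm for ellipsoidal uncertainty

We can now prove the main result.

**Theorem 3** *Let $X=\{0,1\}^n$, let $U$ be an ellipsoid with condition number $\chi$, and let $1\le k\le n$. In polynomial time we can compute $S\subseteq X$ with*

$$\mathrm{val}(S)\le\mathrm{opt}_k\qquad\text{and}\qquad|S|=O(k^2+\log(n\chi)).$$

*If $k\ge k^*$, then $|S|=O(k^2)$. In both bounds, $k^2$ can be replaced by $k\log n$ if we allow time $2^{O(k)}$ times a polynomial, or a total nondeterministic polynomial-time algorithm.*

For $k<k^*$, the point $x^*$ does not belong to $X(k)$. The next lemma shows that truncation turns proximity to $X(k)$ into the exact hypothesis of Theorem 2. Write $x^{[s]}=2^{-s}\lfloor2^sx^*\rfloor$.

**Lemma 6** *If $\|x^*-x\|_\infty\le2^{-s}$ for some $x\in X(k)$, then $x^{[s]}$ lies in the span of $4k$ binary vectors.*

*Proof* Let $x=\sum_{i=1}^k\lambda_ix^{(i)}$. The integer vector

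$$e=\lfloor2^sx^*\rfloor-\sum_i\lfloor2^s\lambda_i\rfloor x^{(i)}$$

has entries in $\{-1,\dots,k\}$. Hence $e+\mathbf 1$ is a sum of $k+1$ binary vectors. Together with $\mathbf 1$ and the $x^{(i)}$, these are $2k+2\le4k$ binary vectors whose span contains $x^{[s]}$. □

In Algorithm 2, all decompositions are computed by Theorem 2 with parameter $4k$, and $b$ denotes the corresponding size bound. We choose an integer $m=O(\log(n\chi))$ with $4^m\ge4n((n+1)\chi)^{3/2}$. This can be done using the rational number $\mathrm{tr}(\Sigma)\,\mathrm{tr}(\Sigma^{-1})\in[\chi,(n+1)^2\chi]$. Reflections are undone in the output.

**Algorithm 2** Matching the best $k$ solutions

```
Input: ellipsoid U, integer k
Output: set S with val(S) ≤ opt_k
1: compute x*, x̃ and N by Lemma 2
2: reflect so that x̃ ≤ 1/2, and decompose x̃
3: if the size is at most b, return its vectors and 0
4: reflect so that x* ≤ 1/2, and decompose x^[s] for s = 2, ..., N
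5: choose the largest s for which the size is at most b
6: return the vectors of this decomposition, the vector 0, and
   the vectors of binary digits of x* in places s+1, ..., s+m
```

*Proof (of Theorem 3)* If the algorithm stops in Step 3, then $\tilde x\in\mathrm{conv}(S)$. By Lemma 2(c), also $x^*\in\mathrm{conv}(S)$, so $S$ is fully optimal and $|S|\le b+1$. This happens whenever $k\ge k^*$, because then $\tilde x\in X(k)$.

Otherwise $k<k^*$. Let $\tau\ge2^{-N}$ be the distance from $x^*$ to $X(k)$ in the maximum norm. The value $s=2$ is eligible in Step 5, since $x^{[2]}$ lies in the span of two binary vectors. By Lemma 6, the value $\lfloor\log(1/\tau)\rfloor$ is also eligible if it is at least $2$. In either case the chosen $s$ satisfies $2^{-s}\le2\tau$.

The additional digits have total weight less than $2^{-s}\le\frac14$, so $x^{[s+m]}\in\mathrm{conv}(S)$. This point lies in the smallest face containing $x^*$, at distance at most $2\sqrt n\,2^{-m}\tau$ from $x^*$. Lemma 2(a) yields

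$$\mathrm{val}(S)-f(x^*)\le\frac L2\cdot4n\,4^{-m}\tau^2\le\frac\mu2\tau^2\le\mathrm{opt}_k-f(x^*).$$

Finally, $|S|\le b+m+1$. The three parts of Theorem 2 give the three versions of the statement. □

**Corollary 1** *For $X=\{0,1\}^n$ and any ellipsoid $U$, a fully optimal set of size $O((k^*)^2)$ can be computed in polynomial time. In particular, $k^*$ can be approximated within a factor $O(\sqrt n)$.*

*Proof* Run Step 2 for all $k\le n$ and keep the smallest result. Use the level sets of $\tilde x$ instead if that gives fewer solutions. The ratio follows from $\min\{(k^*)^2,n+1\}\le k^*\sqrt{n+1}$. □

**Corollary 2** *There is a constant $C$ such that, unless NP = coNP, matching the best $k$ solutions by $C(k\log n+\log\chi)$ solutions is not NP-hard for $X=\{0,1\}^n$ and ellipsoids, even under Turing reductions.*

*Proof* We use the standard argument for total search problems [14]. Simulate a reduction from satisfiability, and answer its queries by the nondeterministic algorithm of Theorem 3. Some run completes, and every completed run gives the correct answer. So unsatisfiability belongs to NP. □

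## 5 Hardness under Learning with Errors

In view of Corollary 2, we base our lower bounds on the Learning with Errors problem of Regev [20]. Fix $0<\delta<1$. For $d\in\mathbb N$, let $q$ be a prime with $d^\delta\le\log q\le d^\delta+1$. Choose $A\in\mathbb Z_q^{2d\times d}$ and $s\in\mathbb Z_q^d$ uniformly. Let the entries of $e\in\mathbb Z^{2d}$ be independent centered Gaussians of standard deviation $d$, rounded to integers.

**Assumption LWE($\delta$)** For some such sequence of primes, no randomized polynomial-time algorithm distinguishes $(A,As+e\bmod q)$ from a uniform pair $(A,b)$ with inverse polynomial advantage for all large $d$.

If the assumption fails, there is a polynomial-time quantum algorithm that approximates the length of a shortest vector in every lattice of rank $d$ within $2^{O(d^\delta)}$ [19, 20]. No such algorithm is known for any $\delta<1$.

We use the knapsack form of the problem; compare [15]. Given $(A,b)$, compute $H\in\{0,\dots,q-1\}^{d\times2d}$ of rank $d$ modulo $q$ with $HA\equiv0$. Put $G=(H,\,-qI)$ and $t=Hb\bmod q$. There are two cases.

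- In the *uniform case*, $t$ is uniform on $\{0,\dots,q-1\}^d$ and independent of $G$.
- In the *planted case*, $t\equiv He$. With overwhelming probability $\|e\|_\infty\le d^2$, and then

$$t=Gw\quad\text{for some }w\in\mathbb Z^{3d}\text{ with }\|w\|_\infty\le3d^3. \tag{3}$$

Anyone who knows $A$ can generate samples of both kinds. By the usual hybrid argument, the two cases remain indistinguishable when polynomially many independent vectors $t$ are given for the same $G$. Below, randomized algorithms must succeed with probability at least $2/3$, and $d$ is large.

### 5.1 Euclidean balls

**Theorem 4** *Assume LWE($\delta$) and let $\varepsilon>0$. For $X=\{0,1\}^n$ and Euclidean balls $U$, no randomized polynomial-time algorithm*

*(a) distinguishes $k^*\le n^{1/(1+\delta)+\varepsilon}$ from $k^*>n/2$, or*

*(b) matches the best $k$ solutions, for given $k$, by $O(k^{1+\delta-\varepsilon}+\log n)$ solutions.*

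*Proof* Let $Q=q^d$ and $n=\lfloor\frac14\log Q\rfloor=\Theta(d^{1+\delta})$. Take $n$ samples $t^{(1)},\dots,t^{(n)}$. With $g=(1,q,\dots,q^{d-1})$, define $y\in(0,\frac12]^n$ by

$$y_j=\frac{1+g^\top t^{(j)}}{2Q},$$

and let $U$ be the ball $U_y$ of Example 1.

In the planted case, (3) gives $2Qy_j=1+(G^\top g)^\top w^{(j)}$. So $y$ lies in the span $W$ of $\mathbf 1$ and the $3d$ integer vectors $(w_i^{(1)},\dots,w_i^{(n)})$. We have $\dim W\le3d+1$ and $\det W\le(3d^3\sqrt n)^{3d+1}$. By Lemma 4, $k^*\le k_0$ for an explicit $k_0=O(d\log d)$.

In the uniform case, $y$ is uniform on a grid of $Q^n$ points. Let $K=\lfloor n/2\rfloor$. A subspace of dimension at most $K$ is parametrized by at most $K$ coordinates, so it contains at most $Q^K$ grid points. There are at most $2^{nK}$ spans of $K$ binary vectors. Hence

$$\Pr[k^*\le K]\le2^{nK}Q^{K-n}\le2^{-n^2}.$$

Since $k_0\le n^{1/(1+\delta)+\varepsilon}$, this proves (a).

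An algorithm as in (b), called with $k=k_0$, returns at most $n/2$ solutions. With high probability, if it succeeds, their convex hull contains $y$ in the planted case but not in the uniform case. This can be checked by linear programming. □

If LWE($\delta$) holds for all $\delta<1$, the exponent $2$ in Theorem 3 and the exponent $\frac12$ in Corollary 1 are thus optimal. Part (b) carries over to shortest paths and spanning trees. Indeed, on a chain of $n$ pairs of parallel edges, both have the feasible set $\{(x,\mathbf 1-x)\mid x\in\{0,1\}^n\}$, and Example 1 applies to $(y,\mathbf 1-y)$.

### 5.2 Polytopes and ill-conditioned ellipsoids

The dependence on the shape of $U$ is unavoidable already for $k=1$.

**Theorem 5** *Assume LWE($\delta$), and let $\varepsilon>0$ and $X=\{0,1\}^n$. No randomized polynomial-time algorithm matches the best single solution*

*(a) by $O(n^{\delta-\varepsilon})$ solutions for polytopes $U$ given by an inner description, even if $k^*=1$, or*

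*(b) by $O((\log(n\chi))^{1-\varepsilon})$ solutions for ellipsoids $U$.*

*Proof* Take one sample $t$. Using binary expansions, choose an integer affine map $x\mapsto w(x)$ on $n=\Theta(d\log d)$ variables whose image of $\{0,1\}^n$ contains all integer vectors with $\|w\|_\infty\le3d^3$. Its coefficients are $O(d^3)$. Write

$$Gw(x)-t=D(x,1).$$

The entries of the integer matrix $D$ are at most $q\cdot\mathrm{poly}(d)$ in absolute value. In the planted case, (3) gives a binary $x$ with $D(x,1)=0$.

Let $K=\lfloor d\log q/(4n)\rfloor=\Theta(d^\delta/\log d)$. We claim that in the uniform case, with high probability,

$$\|D(x,1)\|_\infty>1\quad\text{for all }x\in X(K). \tag{4}$$

Fix $K$ binary vectors. The map $x\mapsto Gw(x)$ sends their convex hull into an affine space $E\subseteq\mathbb R^d$ of dimension less than $K$, which does not depend on $t$. In a basis matrix of the direction space of $E$, choose rows $I$ forming a full-size minor of maximum absolute value. By Cramer's rule, every direction $z$ satisfies $\|z\|_\infty\le\sum_{i\in I}|z_i|$.

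Consider two integer points within distance one of $E$ in the maximum norm. If they agree on $I$, they differ by at most $2K+2$ in every coordinate. So at most $q^K(2K+3)^d$ of the possible vectors $t$ lie within this distance. The probability that (4) fails is at most

$$2^{nK}q^{K-d}(2K+3)^d\le q^{-d/4},$$

since $2^{nK}\le q^{d/4}$, $K\le d/4$ and $2K+3\le q^{1/4}$. This proves the claim.

For (a), let $U$ be the convex hull of the rows of $D$ and their negatives. Then $f(x)=\|D(x,1)\|_\infty$. In the planted case, $\mathrm{opt}_1=0$ and $k^*=1$.

For (b), let $\bar c=0$ and $\Sigma=I+(n+1)D^\top D$. Then $\log(n\chi)=O(d^\delta)$ and

$$f(x)^2=\|x\|^2+1+(n+1)\|D(x,1)\|^2.$$

In the planted case, $\mathrm{opt}_1^2\le n+1$.

In both constructions, the assumed algorithm returns, in the planted case, at most $K$ solutions whose convex hull contains a point with $\|D(x,1)\|_\infty\le1$. This can be checked by linear programming, and (4) excludes it in the uniform case. □

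## 6 Lower bound for general feasible sets

The algorithm of [3] for $k=n+1$ needs only a linear optimization oracle for $X$. We conclude by showing, without any complexity assumption, that Theorem 3 does not extend to this model. The proof hides two solutions behind an $\varepsilon$-net in the sense of [9].

**Theorem 6** *Let $t\in\mathbb N$ and $K=\lfloor(n-1)/(t+2\log n+1)\rfloor\ge1$. Let $U$ be the ball $U_y$ for $y=\frac12\mathbf 1$. Suppose that, for every $X\subseteq\{0,1\}^n$ given by a linear optimization oracle, an algorithm matches the best two solutions by at most $K$ solutions with probability at least $\frac12$. Then it makes more than $2^{t-3}$ oracle calls in the worst case.*

*Proof* Let $X_0$ consist of $M=2^tn^2$ independent uniform points of $\{0,1\}^n$. Halfspaces cut out at most $2^{n^2}$ subsets of the cube [17]. Hence, except with probability $2^{n^2}e^{-n^2}<\frac12$, the set $X_0$ meets every open halfspace containing at least a $2^{-t}$ fraction of $\{0,1\}^n$.

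A subspace of dimension $i$ contains at most $2^i$ sign vectors. So the probability that some $K$ of the sampled points $x$ give linearly dependent vectors $2x-\mathbf 1$ is at most $M^K2^{K-n}\le\frac12$. Fix $X_0$ for which neither bad event occurs. Then $y\notin X_0(K)$.

Now choose $v\in\{0,1\}^n$ uniformly and put $X=X_0\cup\{v,\mathbf 1-v\}$. Then $\mathrm{opt}_2=0$, and every matching set of at most $K$ solutions contains $v$ or $\mathbf 1-v$. Let the oracle return a fixed optimal element of $X_0$ whenever this is also optimal for $X$.

For a query $c$, the halfspace $\{x\mid c^\top x<\min_{z\in X_0}c^\top z\}$ misses $X_0$. It therefore contains $v$ or $\mathbf 1-v$ with probability at most $2^{1-t}$.

Fix the random choices of an algorithm making at most $2^{t-3}$ calls, and consider its run on $X_0$. With probability at least $\frac34$, its run on $X$ is the same. The output of that run contains $v$ or $\mathbf 1-v$ with probability at most $2K2^{-n}<\frac14$, if it has at most $K$ elements. Its success probability is thus less than $\frac12$. □

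In particular, polynomially many oracle calls cannot match the best two solutions by $o(n/\log n)$ solutions, even for a Euclidean ball.

## References

1. Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296**, 625–635 (1993)
2. Bertsimas, D., Caramanis, C.: Finite adaptability in multistage linear optimization. IEEE Trans. Autom. Control **55**(12), 2751–2766 (2010)
3. Buchheim, C., Kurtz, J.: Min–max–min robust combinatorial optimization. Math. Program. **163**, 1–23 (2017)
4. Cáceres, M., Cairo, M., Grigorjew, A., Khan, S., Mumey, B., Rizzi, R., Tomescu, A.I., Williams, L.: Width helps and hinders splitting flows. arXiv:2207.02136
5. Collins, M.J., Kempe, D., Saia, J., Young, M.: Nonnegative integral subset representations of integer sets. Inf. Process. Lett. **101**(3), 129–133 (2007)
6. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**, 49–65 (1987)
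7. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1993)
8. Hanasusanto, G.A., Kuhn, D., Wiesemann, W.: K-adaptability in two-stage robust binary programming. Oper. Res. **63**(4), 877–891 (2015)
9. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)
10. Kurtz, J.: Approximation guarantees for min-max-min robust optimization and k-adaptability under objective uncertainty. SIAM J. Optim. **34** (2024). arXiv:2106.03107
11. Kurtz, J.: Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630
12. Lagarias, J.C., Lenstra, H.W., Schnorr, C.P.: Korkin–Zolotarev bases and successive minima of a lattice and its reciprocal lattice. Combinatorica **10**, 333–348 (1990)
13. Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. Math. Ann. **261**, 515–534 (1982)
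14. Megiddo, N., Papadimitriou, C.H.: On total functions, existence theorems and computational complexity. Theor. Comput. Sci. **81**, 317–324 (1991)
15. Micciancio, D., Mol, P.: Pseudorandom knapsacks and the sample complexity of LWE search-to-decision reductions. In: CRYPTO 2011, pp. 465–484 (2011)
16. Micciancio, D., Voulgaris, P.: A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. SIAM J. Comput. **42**(3), 1364–1391 (2013)
17. Muroga, S.: Threshold Logic and Its Applications. Wiley, New York (1971)
18. Nguyen, P., Stern, J.: The hardness of the hidden subset sum problem and its cryptographic implications. In: CRYPTO 1999, pp. 31–46 (1999)
19. Peikert, C., Regev, O., Stephens-Davidowitz, N.: Pseudorandomness of Ring-LWE for any ring and modulus. In: STOC 2017, pp. 461–473 (2017)
20. Regev, O.: On lattices, learning with errors, random linear codes, and cryptography. J. ACM **56**(6), Article 34 (2009)
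21. Schmidt, W.M.: Diophantine Approximations and Diophantine Equations. Lecture Notes in Mathematics, vol. 1467. Springer, Berlin (1991)
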